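\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{HMP-RCR: Exact Multipoint Moment Matching with Nearly Linearly Many Nonzeros for RC Networks of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multipoint moment matching reduces a resistor-capacitor (RC) network with $p$ ports to a passive, port-preserving system of order at most $mp$ that matches two moments for each of $m$ expansion points. The systems produced by \textbf{SMP-RCR} and \textbf{FlexRC} contain dense blocks, and their number of nonzeros is in general quadratic in $p$. We show that a change of basis can remove this density. For $m\ge2$ and a network of width $w$, a parameter that is at most the treewidth plus one, the transfer function of \textbf{SMP-RCR} has a passive, port-preserving realization of order at most $mp$ with $O(mwp(m+\log p))$ nonzeros, Cholesky fill included. The corresponding statement for $m=1$ is false. For arbitrary networks, $mp^2+2(m-1)p$ nonzeros suffice, and some networks require $mp^2+(m-1)p$ in every symmetric, port-preserving matching system. For treewidth $2\le\tau<p$, the worst-case count is $\Theta(m\tau p)$ if the order may exceed $mp$ by a fixed fraction. All results assume exact arithmetic and nonnegative real expansion points at which the nodal matrix is nonsingular.
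\end{abstract}

\section{Introduction}
Parasitic extraction attaches to the devices of a chip an RC network that is often much larger than the rest of the circuit. RC reduction (\textbf{RCR}) replaces this network by a smaller one before simulation. The replacement must be accurate and passive, and it must keep the $p$ ports as nodes. It should also be sparse, because a small dense model can be slower to simulate than the original.

\textbf{Krylov} methods such as \textbf{PRIMA} \cite{PRIMA} and rational Krylov projection \cite{Grimme} match any number of moments, but produce dense matrices. Elimination methods such as \textbf{PACT} \cite{PACT} and \textbf{SIP} \cite{SIP} keep the ports, but their basic forms match only two moments.

\textbf{TurboMOR} \cite{Turbo} combines the two approaches at the origin. Yin et al.\ \cite{SMP} extended it to $m$ points with \textbf{SMP-RCR}. They proved that a block tridiagonal system of order at most $mp$ matches $2q$ moments at a point listed $q$ times. The recent \textbf{FlexRC} \cite{Flex} obtains banded multipoint models at a lower construction cost and also treats singular conductance matrices. In all three methods the blocks are in general dense. Truncated deflation shrinks them but perturbs the moments, and stopping the elimination early raises the order.

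Partitioning methods such as \textbf{hiePrimor} \cite{hie} and \textbf{SparseRC} \cite{SparseRC} reduce subnetworks separately. They gain sparsity by retaining separator nodes, which again raises the order. In numerical linear algebra, wavelet-like bases \cite{ABCR} and the sparsification of Sushnikova and Oseledets \cite{SO} make a hierarchical matrix sparse without enlarging it. These transformations mix all coordinates, so they do not preserve ports.

In this article, the theorem of \cite{SMP} is strengthened by sparsity guarantees, while exact matching, passivity and the ports are kept. We prove that 1) for $m\ge2$ and networks of width $w$, order $mp$ is compatible with $O(mwp(m+\log p))$ nonzeros; 2) for all networks, the count $(2m-1)p^2+O(mp)$ of the banded forms can be lowered to $mp^2+2(m-1)p$; 3) in the worst case, the second bound is optimal up to $(m-1)p$, and the first up to a factor $O(m+\log p)$. The first result is the main one. We know of no earlier subquadratic guarantee at order $mp$ with the ports preserved, even for RC trees.

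Section II fixes notation and reviews \textbf{SMP-RCR}. Section III presents the hierarchical multipoint (\textbf{HMP-RCR}) framework and the main theorem. Section IV gives two complementary constructions and the algorithm. Section V proves the lower bounds, and Section VI concludes. The proof of the main theorem occupies the Appendices.

\section{Preliminaries}
\subsection{RC Reduction and Moment Matching}
A \emph{system} of order $n$ is a pair of real symmetric $n\times n$ matrices $G,C$, with equations
\begin{equation*}
(G+sC)x=Bu,\qquad y=B^\top x,\qquad B=\begin{bmatrix}I_p\\0\end{bmatrix}.
\end{equation*}
Thus every system in this paper preserves the ports, and $B$ always has this form. We assume $p\ge2$. The coordinates after the first $p$, and the vectors supported on them, are called \emph{internal}. We write
\begin{equation*}
A(s)=G+sC,\quad H(s)=B^\top A(s)^{-1}B,\quad Y(s)=H(s)^{-1}.
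\end{equation*}
The admittance $Y$ is the Schur complement of $A$ onto the ports. A \emph{port-preserving congruence} is a map $A\mapsto W^\top AW$ with $W$ nonsingular and $B^\top W=B^\top$. It leaves $H$ unchanged.

We call a system \emph{passive} if $G,C\succeq0$. As in \cite{SMP}, this does not require all elements of a synthesized netlist to be positive. By $\nnz$ we mean the number of positions at which $G$ or $C$ is nonzero. The off-diagonal positions define the graph of the system, in which the ground is not a vertex.

Fix nonnegative expansion points $s_1,\dots,s_m$, and let $q(s_i)$ be the multiplicity of $s_i$ in this list. \emph{Throughout, the original system is passive and $A(s_i)\succ0$ for all $i$.} In particular $G+C\succ0$. A system $(\widehat G,\widehat C)$ is \emph{matching} if every $\widehat A(s_i)$ is nonsingular and
\begin{equation}\label{match}
\widehat H(s)-H(s)=O\big((s-s_i)^{2q(s_i)}\big),\qquad i=1,\dots,m.
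\end{equation}
It is equivalent to impose (\ref{match}) on $\widehat Y-Y$.

\subsection{SMP-RCR}
Step $k$ of \textbf{SMP-RCR} decouples the current block from the remaining coordinates at $s_k$. The coupling that is left is $s-s_k$ times a constant matrix, and an exact rank-revealing \textbf{QR} factorization compresses it into the next block. The result is a port-preserving congruence that makes $A(s)$ block tridiagonal, with diagonal blocks $A_1(s),\dots,A_{m+1}(s)$ and subdiagonal blocks
\begin{equation}\label{coupling}
(s-s_k)B^{(k+1)},\qquad k=1,\dots,m.
\end{equation}
The first $m$ blocks have sizes $p=p_1\ge\dots\ge p_m\ge0$, and $B^{(2)},\dots,B^{(m)}$ have full row rank. Discarding block $m+1$ gives a passive system $\widehat\Sigma$ of order at most $mp$.

\begin{theorem}[Yin et al.\ \cite{SMP}]\label{thm:old}
The system $\widehat\Sigma$ is matching.
\end{theorem}

We recall the argument. Let $Y_k$ be the Schur complement onto block $k$ of the submatrix formed by blocks $k,\dots,m+1$. Then $Y_1=Y$ and
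\begin{equation*}
Y_k=A_k-(s-s_k)^2B^{(k+1)\top}Y_{k+1}^{-1}B^{(k+1)}.
\end{equation*}
Comparing this with the truncated recurrence shows that $\widehat Y-Y$ is $\prod_k(s-s_k)^2$ times a function with no pole at any $s_i$. This statement about admittances needs only the internal block of each $A(s_i)$ to be positive definite.

\section{Hierarchical Multipoint Moment Matching Framework}
We first define the parameter that controls sparsity. We then explain the transformation for one coupling block and for a hierarchy of blocks, and state the resulting theorem.

\subsection{The width of a network}
A \emph{cluster tree} is a rooted binary tree of sets of ports. Its root contains all ports, and each non-leaf cluster is the disjoint union of its two children. Suppose that every row and column of a matrix $F$ is \emph{owned} by a port. For a set $t$ of ports with complement $\bar t$, define the \emph{cut rank}
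\begin{equation*}
\rho_t(F)=\max\{\rank F_{t,\bar t},\ \rank F_{\bar t,t}\},
\end{equation*}
where rows and columns are selected by their owners. Ranks of rational matrices are taken over $\R(s)$.

The \emph{width} $w$ of the network, at the given points, is the least positive integer with the following property. There are a rational $p\times p$ matrix $\widetilde Y$ and a cluster tree with singleton leaves such that $\widetilde Y-Y$ vanishes to the orders in (\ref{match}) and $\rho_t(\widetilde Y)\le w$ for all clusters $t$. One may always try $\widetilde Y=Y$. The definition is modeled on rank-width \cite{OS}.

\begin{lemma}\label{lem:tw}
If the original system, or any other matching system, has a graph of treewidth $\tau$, then $w\le\tau+1$.
\end{lemma}

The proof is in Appendix \ref{app:rank}. For example, a resistor tree with grounded capacitors has $w\le2$, whatever its size and element values.

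\subsection{Cancelling one coupling block}
The obstacle to sparsity is the port block, because port coordinates may not be mixed with one another. We may, however, add internal vectors to the port basis vectors $e_i$.

Suppose two groups of ports are coupled by a block $(g+sc)uv^\top$. Take two internal modes $y_1,y_2$ with different time constants, and put $\psi=y_1+y_2$. As $\psi'$ ranges over the span of the two modes, $\psi^\top A(s)\psi'$ ranges over all polynomials of degree at most one. Choose it to be $-(g+sc)$. Replace $e_i$ by $e_i+u_i\psi'$ in the first group, and $e_j$ by $e_j+v_j\psi$ in the second. The block then vanishes, except at ports that are coupled to the two modes.

No coordinate has been added, and the two modes still make their old contribution to $H$. This reuse of occupied states is loosely analogous to catalytic computation \cite{cat}.

\subsection{Cancelling a hierarchy of blocks}
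We apply this operation at every split of a balanced cluster tree. Each operation modifies the blocks below it, so the cut ranks could grow at every level. We prevent this by reaching the borrowed modes along edge-disjoint paths of the tree. A separate argument handles clusters in which almost all time constants coincide. Once the port block is sparse, a wavelet-like basis as in \cite{ABCR,SO} treats the internal coordinates. The final pattern is that of nested dissection \cite{George}.

\subsection{Moment Matching and Sparsity Analysis}
\begin{theorem}\label{thm:main}
Let $m\ge2$, and let the network have width $w$. There is a passive system of order at most $mp$ that has the same transfer function as $\widehat\Sigma$, matches the first $2q(s_i)$ moments at every $s_i$, and satisfies
\begin{equation*}
\nnz=O\big(mwp\,(m+\log p)\big).
\end{equation*}
In a suitable elimination order, its symbolic Cholesky factor obeys the same bound and has $O(mw\log p)$ entries per column. The implied constants are absolute.
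\end{theorem}
\begin{IEEEproof}
Appendix \ref{app:rank} writes $\widehat\Sigma$, padded with isolated nodes if its order is below $mp$, in a basis with cut ranks $O(mw)$ on a balanced tree. Appendix \ref{app:main} makes this system sparse by port-preserving congruences and counts the entries. These operations retain passivity and the transfer function, so Theorem \ref{thm:old} gives the moments.
\end{IEEEproof}

No genericity is assumed, and the bound does not depend on $n$. For fixed $m$ and bounded treewidth, the guarantee improves from $O(p^2)$ to $O(p\log p)$.

The theorem also yields a comparison for each individual network. Let $\tau_*$ be the least treewidth of any matching system, of any order, passive or not. By Lemma \ref{lem:tw} and the column bound, the system of Theorem \ref{thm:main} has treewidth $O(m(\tau_*+1)\log p)$.

\section{Algorithm Implementation}
Theorem \ref{thm:main} is asymptotic, and the constants in its proof are very large. This section gives two simpler constructions. The first needs no assumption on the width, and the second allows a slightly larger order.

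\subsection{Sparse Coupling Blocks}
\textbf{FlexRC} normalizes one internal input matrix to the identity in order to keep a triangular coupling block \cite{Flex}. A related normalization can be applied to the coupling blocks themselves, along the whole chain.

\begin{theorem}\label{thm:dense}
For every network and every $m\ge1$, a port-preserving congruence brings $\widehat\Sigma$ to a block tridiagonal form with $\nnz\le mp^2+2(m-1)p$.
\end{theorem}
\begin{IEEEproof}
Put $W_1=I$. For $k=2,\dots,m$, choose a nonsingular $W_k$ such that $W_k^\top B^{(k)}W_{k-1}$ is in reduced row echelon form. This matrix has at most $p_k+p_k(p_{k-1}-p_k)$ nonzeros. Apply the congruence $\operatorname{diag}(W_1,\dots,W_m)$. For $k\ge2$, diagonal block $k$ and its two couplings to block $k-1$ occupy at most
\begin{equation*}
p_k^2+2p_k+2p_k(p_{k-1}-p_k)\le p_{k-1}^2+2p_k\le p^2+2p
\end{equation*}
positions. The first diagonal block occupies at most $p^2$.
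\end{IEEEproof}

\subsection{Partitioning}
It is known that reducing subnetworks separately preserves moments \cite{hie,SparseRC}. We combine this with a standard type of tree partition to obtain a count that Section V shows to be optimal.

We use the following \emph{splitting fact}. In a tree of maximum degree three, with vertex weights in $[0,\gamma]$ of total $\omega$, some edge leaves weight at least $(\omega-\gamma)/3$ on each side. To find it, take a vertex whose branches all weigh at most $\omega/2$, and cut off its heaviest branch.

\begin{theorem}\label{thm:part}
Let the network consist of positive resistors and capacitors and have treewidth at most $\tau$, where $\tau\ge1$. For $m\ge1$ and $0<\varepsilon\le1$, it has a passive matching system of order at most $(1+\varepsilon)mp$ with $\nnz=O(m\tau p/\varepsilon)$.
\end{theorem}
\begin{IEEEproof}
Let $b=\lceil12(\tau+1)/\varepsilon\rceil$. If $p\le b$, use Theorem \ref{thm:dense}. Otherwise take a tree decomposition of maximum degree three in which each port has its own leaf. Assign each element to one bag containing its non-ground ends.

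Apply the splitting fact until no part has more than $b$ port leaves. This gives at most $3p/b$ parts. Next, split any part incident to $\beta>18$ cut edges, weighting vertices by their incident cut edges. Both new parts have more than five and fewer than $\beta$ cut edges, so this process ends. A tree has fewer vertices of degree at least three than leaves. Hence there are at most $6p/b$ parts in the end.

The terminals of part $j$ are its ports and the nodes shared across its cut edges. Their number $k_j$ satisfies
\begin{equation*}
k_j\le b+18(\tau+1),\qquad \sum_jk_j\le p+\frac{12(\tau+1)p}{b}\le(1+\varepsilon)p.
\end{equation*}
Each part is passive, and its internal block is a principal submatrix of $A$. Reduce each part as in Theorem \ref{thm:dense} and join the results at the terminals. The joined pencil is $W^\top AW$ with $W$ of full column rank, so it is passive and definite at each $s_i$. Its admittance at the terminals is the sum of the admittances of the parts, so it matches by the remark after Theorem \ref{thm:old}. Inverting and restricting to the ports gives (\ref{match}). The order is at most $m\sum k_j$, and $\nnz\le3m\sum k_j^2=O(mbp)$.
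\end{IEEEproof}

\subsection{Implementation}
Algorithm 1 collects the steps behind Theorem \ref{thm:main}. Its input tree can be read off from a tree decomposition, as in the proof of Lemma \ref{lem:tw}. It uses only linear solves, rank-revealing factorizations and symmetric eigenvalue problems, all taken to be exact.

\begin{table}[h]
\centering
\begin{tabular}{p{0.93\linewidth}}
\hline
\textbf{Algorithm 1 HMP-RCR}\\
\hline
\textbf{Input} $G$, $C$, points $s_1,\dots,s_m$ with $m\ge2$, a cluster tree of width $w$.\\
1: Set the leaf size $b=O(mw)$ by (\ref{constants});\\
2: If $p<4b$, return the system of Theorem \ref{thm:dense};\\
3: Balance the tree and form the starting system of Lemma \ref{lem:start};\\
4: Sparsify the port block by the four passes of Appendix \ref{app:main};\\
5: Change the internal basis as at the end of Appendix \ref{app:main}.\\
\textbf{Output} $\widehat G$, $\widehat C$.\\
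\hline
\end{tabular}
\end{table}

\section{Optimality and Comparison}
The comparison in this section is by proved bounds. No numerical experiments are reported.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $1\le d<p$. There is a network of positive resistors and capacitors, of width at most $d$ and treewidth at most $\max(d,2)$, for which every matching system of any order has
\begin{equation*}
\nnz\ge m(d+1)(2p-d)-p\ge mdp,
\end{equation*}
and every passive matching system has order at least $mp$. For $d=p-1$, the first bound equals $mp^2+(m-1)p$.
\end{theorem}
\begin{IEEEproof}
For $i\le j\le\min(i+d,p)$, join port $i$ to port $j$, or to the ground if $j=i$, by $2m$ parallel branches. Branch $0$ is a conductance $g_{ij0}$. Branch $k\ge1$ is a conductance $g_{ijk}$ at port $i$ in series with a capacitance $g_{ijk}/k$. Then $G\succ0$ and
\begin{equation*}
Y(s)=\sum_{i,j}\sum_{k=0}^{2m-1}g_{ijk}f_k(s)\,a_{ij}a_{ij}^\top,
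\end{equation*}
where $f_0=1$, $f_k=s/(s+k)$, $a_{ii}=e_i$, and $a_{ij}=e_i-e_j$ for $i<j$. The band structure gives the bounds on width and treewidth. There are $D=m(d+1)(2p-d)$ positive parameters.

A nontrivial combination of $f_0,\dots,f_{l-1}$ has fewer than $l$ zeros in $[0,\infty)$, counted with multiplicity. The matrices $a_{ij}a_{ij}^\top$ are linearly independent. Taking $l=2m$, we see that the matched Taylor coefficients of $Y$ fill an open subset of a $D$-dimensional linear space.

Now fix an order and a pattern with $z$ nonzero positions. A symmetric pair of off-diagonal positions carries two parameters, and so does a diagonal position at a port. An internal diagonal position carries only one, because scaling that coordinate makes one of its two entries $\pm1$. The Taylor coefficients obtainable with this pattern therefore lie in finitely many smooth images of open sets of dimension at most $z+p$. If $z+p<D$, these images have $D$-dimensional measure zero. There are countably many patterns, so almost every network in the family requires $z\ge D-p$.

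For the order, note that the inner node of the $k$th grounded branch at a port carries $1-f_k(s)$ times the port voltage. Taking $l=m$ shows that the matrix $V$ in (\ref{V}) has rank $mp$. By (\ref{loewner}), $V^\top(G+C)V$ is the same for every passive matching system. Each such system thus has order at least $mp$.
\end{IEEEproof}

The hypothesis $m\ge2$ in Theorem \ref{thm:main} is necessary. Join every port to the ground and to one common internal node by unit resistors. Then $Y=2I-\mathbf 1\mathbf 1^\top/p$, so $w=1$. A matching system of order $p$ has $\widehat A(s_1)=Y$, and hence $\nnz=p^2$.

\subsection{Comparison of Guarantees}
Table \ref{tab} lists the worst-case counts. Its first row counts the positions in a block tridiagonal form with triangular couplings, the banded pattern used in \cite{Turbo,Flex}. Without triangular couplings, the pattern of \cite{SMP} has $(3m-2)p^2$ positions.

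\begin{table}[h]
\centering
\caption{Worst-Case Size of Matching Systems}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Order & $\nnz$\\
\midrule
\multicolumn{3}{l}{\emph{All networks}}\\
Banded form & $mp$ & $(2m-1)p^2+(m-1)p$\\
Theorem \ref{thm:dense} & $mp$ & $mp^2+2(m-1)p$\\
Lower bound & any & $mp^2+(m-1)p$\\
\midrule
\multicolumn{3}{l}{\emph{Treewidth at most $\tau$, where $2\le\tau<p$}}\\
Theorem \ref{thm:main}, $m\ge2$ & $mp$ & $O(m\tau p(m+\log p))$\\
Theorem \ref{thm:part} & $(1+\varepsilon)mp$ & $O(m\tau p/\varepsilon)$\\
Lower bound & any & $m\tau p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For networks of bounded width and a fixed number $m\ge2$ of points, exact moment matching needs only $O(p\log p)$ nonzeros. Passivity and the ports are retained at order $mp$, the smallest order that can be guaranteed. For unrestricted networks, the worst-case number of nonzeros is $mp^2+O(mp)$. We have not determined whether the factor $m+\log p$ in Theorem \ref{thm:main} is necessary, and we have not analyzed the conditioning of the new bases.

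\appendices
\section{Details of the Rank Estimates}\label{app:rank}
Cut ranks do not increase when we pass to a submatrix or pad with zeros. Block addition and multiplication give
\begin{equation}\label{sub}
\rho_t(F+F'),\ \rho_t(FF')\le\rho_t(F)+\rho_t(F').
\end{equation}
For nonsingular $F$ we also have
\begin{equation}\label{inv}
\rho_t(F^{-1})\le2\rho_t(F),
\end{equation}
and the factor $2$ can be dropped if $t$ owns equally many rows and columns. This is a form of the nullity theorem \cite{FM}. To prove it, let $r=\rho_t(F)$, and let $I_1,I_2$ and $J_1,J_2$ be the rows and columns on the two sides of the cut. The matrix $F$ maps $\ker F_{I_1J_2}$ injectively into $\ker(F^{-1})_{J_1I_2}$. Hence $\rank(F^{-1})_{J_1I_2}\le|I_2|-|J_2|+r$. The rows $I_2$ of $F$ are independent, so $|I_2|\le|J_2|+r$. The other block is treated in the same way.

\begin{IEEEproof}[Proof of Lemma \ref{lem:tw}]
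Take a tree decomposition of the graph of the matching pencil $\widetilde A$, with maximum degree three and a separate leaf for each port. Remove branches without port leaves, suppress vertices of degree two, and root the tree at an edge. This gives a cluster tree in which each $t$ is separated from $\bar t$ by a set $\Gamma$ of at most $\tau+1$ nodes.

Suppose the principal submatrix outside $\Gamma$ is invertible. Then $\widetilde A^{-1}$ is its inverse, padded with zeros, plus a matrix of rank at most $|\Gamma|$. The first term has no entries between $t$ and $\bar t$, so $\rho_t(\widetilde H)\le\tau+1$. The general case follows by adding $\delta I$ and letting $\delta\to0$. Now apply (\ref{inv}) without the factor $2$.
\end{IEEEproof}

For any system, write $K=G+C$ and $M_\lambda=C-\lambda K$.

\begin{lemma}\label{lem:start}
Let $2\le b\le p$. There is a cluster tree whose leaves have sizes in $[b,4b)$ and in which each child has at least a quarter of the ports of its parent. There is also a passive system of order $mp$, in which each port owns itself and $m-1$ internal coordinates, such that:
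\begin{enumerate}
\item[(a)] it has the transfer function of $\widehat\Sigma$ and is positive definite at every $s_i$;
\item[(b)] both of its matrices have cut rank at most $r_0=36mw$ at every cluster;
\item[(c)] for each real $\lambda$, the internal vectors in $\ker M_\lambda$ form a space of dimension at most one.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The tree.} We balance ports and boundary edges together, in the spirit of \cite{BL}. Take $\widetilde Y$ and the tree from the definition of $w$. As a function of $t$, $\rho_t(\widetilde Y)$ is invariant under complements and subadditive under unions, hence also under intersections. If $\beta$ edges leave a set $\Omega$ of tree vertices, the ports whose leaves lie in $\Omega$ therefore have cut rank at most $\beta w$. Indeed, each component of $\Omega$ is an intersection of sides of its own boundary edges.

Start with all vertices and maintain $\beta\le18$. Suppose $\Omega$ has $k\ge4b$ ports. Put one mark on the inner end of each boundary edge. By the splitting fact with $\gamma=3$, one edge divides $\Omega$ into two sets with at most $13$ marks each. Divide each of them at one further edge, now weighting the ports. Join the more heavily marked half of each set to the less heavily marked half of the other. Each of the two unions has at least $(k-2)/3\ge k/4$ ports. It has at most $\lfloor(13+18)/2\rfloor=15$ marks and at most three new boundary edges. Recursion gives the required tree, with $\rho_t(\widetilde Y)\le18w$ at every cluster.

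\emph{The basis.} Let $X(s)=A(s)^{-1}BY(s)$, so that $B^\top X=I$. Using divided differences, confluent where points repeat, put
\begin{equation}\label{V}
V=\big[X[s_1],\ X[s_1,s_2],\ \dots,\ X[s_1,\dots,s_m]\big].
\end{equation}
Then $B^\top V=[I,0]$. Port $j$ owns column $j$ of each block.

In the coordinates of (\ref{coupling}), the blocks of $X$ satisfy $x_1=I$ and $x_{k+1}=-(s-s_k)Y_{k+1}^{-1}B^{(k+1)}x_k$. So $x_k$ is $\prod_{j<k}(s-s_j)$ times a function with no pole at any $s_i$. For $k\le m$, this function has full row rank at $s_k$. Thus $V$ is block upper triangular, its diagonal blocks have full row rank, and its block row $m+1$ vanishes. Its range is exactly the space retained by $\widehat\Sigma$.

\emph{The cut ranks.} We have $X(\sigma)^\top A(\zeta)X(\zeta)=Y(\zeta)$ and $X(\sigma)^\top A(\sigma)X(\zeta)=Y(\sigma)$. These give the Loewner identities \cite{MA}
\begin{equation}\label{loewner}
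\begin{aligned}
X(\sigma)^\top CX(\zeta)&=Y[\sigma,\zeta],\\
X(\sigma)^\top GX(\zeta)&=Y(\zeta)-\zeta Y[\sigma,\zeta].
\end{aligned}
\end{equation}
The blocks of $V^\top CV$ and $V^\top GV$ are divided differences of these kernels in both variables. They involve only the first $2q(s_i)$ Taylor coefficients of $Y$ at each $s_i$, so we may replace $Y$ by $\widetilde Y$.

The rational functions with no pole at any $s_i$ form a principal ideal domain. Over this ring we can therefore factor $\widetilde Y_{t,\bar t}=\Phi\,\Xi$ with inner dimension at most $18w$. Since
\begin{equation*}
(\Phi\,\Xi)[\sigma,\zeta]=\Phi(\sigma)\,\Xi[\sigma,\zeta]+\Phi[\sigma,\zeta]\,\Xi(\zeta),
\end{equation*}
the $(t,\bar t)$ block of each kernel has the form $\Phi(\sigma)P(\sigma,\zeta)+Q(\sigma,\zeta)\Xi(\zeta)$. By the Leibniz rule, the matrix arising from the first term has as a left factor the block triangular matrix with blocks $\Phi[s_a,\dots,s_k]$, $a\le k$. This factor has at most $18mw$ columns. The second term has an analogous right factor. The cut ranks are thus at most $36mw$.

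\emph{The system.} Keep the port columns of $V$ and a maximal independent set of its other columns. In $V^\top A(s)V$, replace each remaining coordinate by an isolated node with diagonal entry $1+s\gamma$, using distinct values $\gamma>0$. Cut ranks do not increase. Up to a port-preserving congruence, the result is the direct sum of $\widehat\Sigma$ and the isolated nodes. This proves (a) and (b).

For (c), $M_\lambda$ vanishes on at most one isolated node. On $\widehat\Sigma$, its subdiagonal blocks are $(1-\lambda+\lambda s_k)B^{(k+1)}$. If one of these scalars is zero, then $\lambda\ne0$ and $M_\lambda=-\lambda\widehat A(s_k)$ is nonsingular. Otherwise, let $M_\lambda z=0$ with first block $z_1=0$. Successive block rows give $B^{(k+1)\top}z_{k+1}=0$, and hence $z_{k+1}=0$, for $k=1,\dots,m-1$.
\end{IEEEproof}

\section{Proof of the Sparsity Bound}\label{app:main}
Set
\begin{equation}\label{constants}
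\begin{gathered}
\theta=12r_0,\qquad r_1=37r_0,\qquad r_2=37r_1,\\
r_3=19r_2+6\theta,\qquad r_4=37r_3,\qquad b=6r_3+\theta+1.
\end{gathered}
\end{equation}
All these numbers are $O(mw)$. If $p<4b$, Theorem \ref{thm:dense} with block elimination already proves Theorem \ref{thm:main}. Otherwise we start from the tree and the system of Lemma \ref{lem:start}.

From now on $G,C,K,M_\lambda$ denote the current reduced matrices, and $r$ bounds the cut ranks of their linear combinations in the following sense: $G$ and $C$ have cut rank at most $r$ at every cluster, so $K$ and $M_\lambda$ have cut rank at most $2r$. Let $F^p=B^\top FB$ be the port block of $F$, and let $I(t)$ be the internal coordinates owned by $t$. We use two families of spaces.
\begin{itemize}
\item $Z_t$ consists of the vectors $z$ supported on $I(t)$ for which $Gz$ and $Cz$ vanish on all coordinates not owned by $t$. It has codimension at most $2r$ in $\R^{I(t)}$.
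\item $U_t\subseteq\R^t$ is spanned by the columns of $G^p_{t,\bar t}$ and $C^p_{t,\bar t}$. It has dimension at most $2r$.
\end{itemize}
For clusters $c\subseteq t$ we have $Z_c\subseteq Z_t$ and $U_t|_c\subseteq U_c$, where $|_c$ denotes restriction.

A \emph{shift} by an $mp\times p$ matrix $T$ with internal columns is the congruence by $I+TB^\top$. It replaces $F^p$ by $(B+T)^\top F(B+T)$. It preserves the ports, the internal blocks, and property (c) of Lemma \ref{lem:start}.

\subsection{Simultaneous cancellation}
Declare some non-leaf clusters \emph{active}, and label the children of each active $t$ as $t'$ and $t''$. From $t$, step to $t'$, and then keep stepping to the doubly primed child while the current cluster is active. Call the endpoint $h(t)$. We require that no $h(t)$ contain an active cluster.

These paths are edge-disjoint, because only the first edge of a path leads to a singly primed child. The sets $h(t)$ are therefore distinct. They are also disjoint, since $h(a)\subsetneq h(t)$ would put the active parent of $h(a)$ inside $h(t)$. Consequently:
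\begin{itemize}
\item[($*$)] For each cluster $c$, at most one active $a\supsetneq c$ has $h(a)\cap c\ne\emptyset$.
\end{itemize}
Indeed, if some $h(a)$ contains $c$, this follows from disjointness. Otherwise the path of every such $a$ uses the edge above $c$.

Let $\mathcal F$ be $\{K\}$ or $\{K,C\}$. A \emph{helper} for an active $t$ consists of a space $D_t\subseteq Z_{h(t)}$ of dimension at most $8r$, a set $E_t\subseteq t'$ of \emph{exceptional} ports, and vectors $x_i\in D_t$ for $i\in t'$. With $L_t=B^\top(KD_t+CD_t)$, these must satisfy two conditions.
\begin{itemize}
\item[(H1)] The rows of the matrix $[x_i]_{i\in t'}$ lie in $U_{t'}+L_t|_{t'}$.
\item[(H2)] For any vectors $u_F\in U_{t'}$, $F\in\mathcal F$, some $\psi\in D_t$ satisfies $(e_i+x_i)^\top F\psi=u_F(i)$ for all $F\in\mathcal F$ and $i\in t'\setminus E_t$.
\end{itemize}
The space $L_t$ is supported on $h(t)$ and has dimension at most $16r$. In (H2), we choose $\psi$ to depend linearly on the $u_F$. Condition (H2) for $\{K,C\}$ is equivalent to (H2) for $\{K,M_\lambda\}$.

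\begin{lemma}\label{lem:cancel}
Suppose every active cluster has a helper. Then there is a shift $T=\sum_tT_t$, where $T_t$ has columns in $D_t$ and is zero outside the columns $t$, after which:
\begin{enumerate}
\item[(i)] $F^p_{ij}=0$ for $F\in\mathcal F$, $t$ active, $i\in t'\setminus E_t$ and $j\in t''$;
\item[(ii)] the port blocks have changed only in the squares $t\times t$ with $t$ active;
\item[(iii)] the cut ranks of $G$ and $C$ are at most $37r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All spaces refer to the matrices before the shift. Since the $h(t)$ are disjoint, $T_a^\top FT_t=0$ for $a\ne t$ and any combination $F$ of $G$ and $C$. The new port block is thus $F^p+\sum_t\Delta_t(F)$, where
\begin{equation}\label{delta}
\Delta_t(F)=T_t^\top FT_t+T_t^\top FB+B^\top FT_t.
\end{equation}
This matrix is supported on $t\times t$, which proves (ii). Its columns lie in the sum of $L_t$ and the row space of $T_t$.

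We construct the $T_t$ one at a time, ancestors first, and update the port blocks by (\ref{delta}). We maintain the following invariant. \emph{If a cluster $c$ contains no processed cluster, then}
\begin{equation*}
U_c^*=U_c+\sum_{a\ \mathrm{processed}}L_a|_c
\end{equation*}
\emph{contains the rows of all constructed $T_a$, restricted to $c$, and the columns of the current blocks $F^p_{c,\bar c}$ for $F\in\mathcal F$.} This holds initially.

When $t$ is reached, ($*$) gives $U_{t'}^*=U_{t'}$, because $t$ itself is the one active cluster above $t'$ whose endpoint meets $t'$. For $j\in t''$, the current columns $u_F=F^p_{t',j}$ therefore lie in $U_{t'}$. Let $\psi_j$ be the vector that (H2) assigns to them. Give $T_t$ the columns $x_i$ for $i\in t'$ and $-\psi_j$ for $j\in t''$. Since $j\notin h(t)$, we have $x_i^\top Fe_j=0$. For $i\in t'\setminus E_t$ it follows that
\begin{equation*}
\Delta_t(F)_{ij}=-(e_i+x_i)^\top F\psi_j=-u_F(i).
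\end{equation*}
Later steps do not touch this entry. This proves (i).

To restore the invariant, we need only consider $c\subseteq t'$ and $c\subseteq t''$. In the first case, the rows of $T_t$ restricted to $c$ lie in $U_c+L_t|_c$ by (H1). In the second case, they are combinations of rows of the blocks $F^p_{t',c}$, by linearity of $\psi_j$. By symmetry these rows are columns of $F^p_{c,\bar c}$, so they lie in $U_c^*$. In both cases, the columns of $\Delta_t(F)$ restricted to $c$ lie in the updated $U_c^*$.

Finally, fix a cluster $c$. Only terms $T_a$ with $a\supsetneq c$ contribute to the two off-diagonal blocks of $T$ at $c$. By ($*$), at most one of them has nonzero rows owned by $c$, so $\rank T_{c,\bar c}\le8r$. All of them are constructed before any cluster inside $c$ is processed. The invariant and ($*$) then give $\rank T_{\bar c,c}\le2r+16r$. By (\ref{sub}), the new cut ranks are at most $r+2\cdot18r$.
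\end{IEEEproof}

\subsection{Existence of helpers}
Call a cluster $c$ \emph{flat at $\lambda$} if the principal submatrix of $M_\lambda$ on $I(c)$ has rank less than $\theta$. Call it \emph{flat} if this holds for some real $\lambda$. Flatness at $\lambda$ passes to subclusters and is not affected by shifts.

For $c$ flat at $\lambda$, let $N_c$ be the space of $z\in Z_c$ for which $M_\lambda z$ vanishes on $I(c)$. For such $z$, the vector $M_\lambda z$ is supported on the ports of $c$. In particular,
\begin{equation}\label{null}
y^\top M_\lambda z=0\qquad\text{for $y$ internal and $z\in N_c$.}
\end{equation}
Because $m\ge2$, we have $\dim N_c\ge|c|-2r-\theta$. By Lemma \ref{lem:start}(c), $\dim M_\lambda N_c\ge|c|-2r-\theta-1$. For $r\le r_3$ we have $|c|\ge b\ge6r+\theta+1$. Hence there is a set $E\subseteq c$ of exactly $6r+\theta+1$ ports such that the map
\begin{equation}\label{onto}
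N_c\to\R^{c\setminus E},\qquad z\mapsto(M_\lambda z)|_{c\setminus E},
\end{equation}
is onto. Its kernel has dimension at least $4r$.

\begin{lemma}\label{lem:help}
Let $t$ be active and $r\le r_3$.
\begin{enumerate}
\item[(a)] If $r=r_0$ and $h(t)$ is not flat, then $t$ has a helper for $\{K,C\}$ with $E_t=\emptyset$.
\item[(b)] If $h(t)=t'$ is flat, then $t$ has a helper for $\{K,C\}$ with $|E_t|\le b$.
\item[(c)] If $h(t)$ is flat at $\lambda$, then $t$ has a helper for $\{K\}$ with $E_t=\emptyset$ and $D_t\subseteq N_{h(t)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the $2r$ columns of $\mathsf U$ span $U_{t'}$, and let $\mathsf U_i$ be its row $i$.

(a) Restricting a symmetric form to a subspace of codimension at most $2r$ lowers its rank by at most $4r$. So every $M_\lambda$ has rank at least $8r$ on $Z_{h(t)}$. Take a $K$-orthonormal basis of $Z_{h(t)}$ that diagonalizes $C$. We can greedily pick $4r$ disjoint pairs of basis vectors, with different eigenvalues within each pair. If the process stopped earlier, all unused vectors would share an eigenvalue $\lambda$, and $M_\lambda$ would have rank below $8r$.

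Let $D_t$ be the span of the chosen vectors, and let the columns of $\Psi$ be the sums of the pairs. The map $x\mapsto(x^\top K\Psi,x^\top C\Psi)$ is a bijection from $D_t$ to $\R^{8r}$, since it acts on each pair by a nonsingular $2\times2$ Vandermonde matrix. Define $x_i\in D_t$ by
\begin{equation*}
(e_i+x_i)^\top K\Psi=[\mathsf U_i,0],\qquad(e_i+x_i)^\top C\Psi=[0,\mathsf U_i].
\end{equation*}
These equations give (H2). The vector $x_i$ is a fixed linear function of $\mathsf U_i$, $e_i^\top K\Psi$ and $e_i^\top C\Psi$, which gives (H1).

(b) Take $E_t=E$ from (\ref{onto}) with $c=t'$. Choose $\Psi$ with $4r$ columns in $N_{t'}$ such that $e_i^\top M_\lambda\Psi=[0,\mathsf U_i]$ for $i\in t'\setminus E$. We can make its columns independent by adding a generic multiple of $4r$ independent vectors from the kernel of (\ref{onto}). Let $D_t$ be their span. Since $\Psi^\top K\Psi\succ0$, the equation $(e_i+x_i)^\top K\Psi=[\mathsf U_i,0]$ defines $x_i\in D_t$. By (\ref{null}), $x_i^\top M_\lambda\Psi=0$. So (H2) holds for $\{K,M_\lambda\}$, and (H1) follows as before.

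(c) Let $\Psi$ consist of $2r$ independent vectors in $N_{h(t)}$, with span $D_t$. Define $x_i\in D_t$ by $(e_i+x_i)^\top K\Psi=\mathsf U_i$. Both conditions follow in the same way.
\end{IEEEproof}

\subsection{The port block}
We apply four shifts. Before each one, all spaces are recomputed from the current matrices.

\emph{Pass 1} ($r=r_0$). A cluster is active if it has a non-flat child, and such a child is labeled $t''$. Ancestors of active clusters are active, so no $h(t)$ contains an active cluster. If $t'$ is flat, then $h(t)=t'$. If it is not, the path of $t$ visits only non-flat clusters. Lemma \ref{lem:help}(a),(b) therefore supplies the helpers, and we apply Lemma \ref{lem:cancel} with $\mathcal F=\{K,C\}$.

\emph{Pass 2} ($r=r_1$). Consider the maximal clusters that were inactive in Pass 1. Those that are not leaves are now active. Each has two flat children, which we call \emph{cells}. Apply Lemmas \ref{lem:help}(b) and \ref{lem:cancel} with $\mathcal F=\{K,C\}$. Every non-leaf cluster that has not yet been active is contained in a cell.

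\emph{Pass 3} ($r=r_2$). For each cell $c$, fix a $\lambda$ at which it is flat, and write $M=M_\lambda$. Take $E$ from (\ref{onto}), call its ports exceptional for $c$, and put $J=c\setminus E$. Let $\Pi$ be the orthogonal projector of $\R^{I(c)}$ onto $N_c$. Let $M'$ be the submatrix of $M$ with the port rows $J$ and the columns $I(c)$.

By (\ref{onto}), $M'\Pi$ has full row rank. Invert a nonsingular square column submatrix and pad with zero rows to obtain a right inverse $R$. Shift the ports in $J$ by
\begin{equation*}
T_c=-\tfrac12\,\Pi R\,M^p_{J,J}.
\end{equation*}
By (\ref{null}) the quadratic term $T_c^\top MT_c$ vanishes, and each of the two linear terms equals $-\frac12M^p_{J,J}$ on $J\times J$. So the new $M^p_{J,J}$ is zero. The columns of $T_c$ lie in $Z_c$. Hence the shifts of different cells do not interact, and the port blocks change only in the squares $c\times c$.

To bound the cut ranks, we observe that $M$ in fact has cut rank at most $r$. The rank argument of Lemma \ref{lem:start} applies to every linear combination of the two kernels (\ref{loewner}), since each has the form $\Phi P+Q\,\Xi$. The estimate $r+2\cdot18r$ of Lemma \ref{lem:cancel} also applies to every linear combination. Next, $I-\Pi$ has rank at most $2r+\theta$. By (\ref{sub}) and (\ref{inv}), the cut ranks of $M'\Pi$, $R$ and $T_c$ are at most $3r+\theta$, $6r+2\theta$ and $9r+3\theta$. At a given cluster, only a cell that strictly contains it contributes. The new cut ranks are therefore at most $19r+6\theta=r_3$.

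\emph{Pass 4} ($r=r_3$). All non-leaf clusters contained in cells are active, with their children labeled arbitrarily. Each $h(t)$ is a leaf and is flat at the $\lambda$ of its cell. Apply Lemmas \ref{lem:help}(c) and \ref{lem:cancel} with $\mathcal F=\{K\}$. For the matrix $M$ of that cell, (\ref{null}) gives $T_t^\top MT_t=0$. So $\Delta_t(M)$ is supported on the entries of $t\times t$ that have an index in $h(t)$. The final cut ranks are at most $r_4$.

Now \emph{mark} a port at the cluster $t$ if it is exceptional for $t$ in Passes 1--3, if it lies in $h(t)$ in Pass 4, or if $t$ is its leaf. \emph{Attach} each port to the largest cluster at which it is marked. This cluster contains the port, and at most $5b$ ports are attached to any cluster.

We claim that \emph{two ports joined by a nonzero entry are attached to nested clusters.} This is clear if they lie in the same leaf. Otherwise, let $t$ be the smallest cluster containing both. It suffices to show that one of the two is marked at a cluster containing $t$.

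If $t$ was active in Pass 1 or 2, this follows from Lemma \ref{lem:cancel}(i), since later passes do not touch the entry. If $t$ lies in a cell $c$, then the entry of $K$ is zero by Pass 4, so the entry of $M$ is nonzero. If it was already nonzero after Pass 3, one of the ports is exceptional for $c$. If it arose from some $\Delta_a(M)$ in Pass 4, then $a$ contains both ports and $h(a)$ contains one of them. This proves the claim.

\subsection{The internal basis and the count}
For a non-leaf $t$, let $\mathcal W_t$ be the Euclidean orthogonal complement in $Z_t$ of the spaces $Z_{t'}$ and $Z_{t''}$ of its children. Its dimension is at most $4r_4$. Attach a basis of $\mathcal W_t$ to $t$. At the root, $Z_t$ is the whole internal space. That space is therefore the direct sum of all $\mathcal W_t$ and of the $Z_\ell$ for the leaves $\ell$.

For a leaf $\ell$, let $\mathcal S_\ell$ be the Euclidean orthogonal complement of $Z_\ell$ within all coordinates owned by $\ell$, ports included. Its dimension is at most $4b+2r_4$. Hence
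\begin{equation*}
Z_\ell^0=\{z\in Z_\ell:\ y^\top Gz=y^\top Cz=0\text{ for all }y\in\mathcal S_\ell\}
\end{equation*}
has codimension at most $\beta=8b+4r_4$ in $Z_\ell$. Choose a $K$-orthonormal basis of $Z_\ell$ whose vectors after the first $\beta$, if there are any, lie in $Z_\ell^0$. Call these later vectors \emph{hidden}, and attach the others to $\ell$. Householder transformations acting only on the hidden vectors reduce $C$ on $Z_\ell$ to half-bandwidth $\beta$, and they leave $K=I$ there.

Together with the port vectors, these bases define a port-preserving congruence. We now determine the resulting pattern.

A basis vector outside $Z_\ell$ is Euclidean orthogonal to $Z_\ell$, so its component on the coordinates of $\ell$ lies in $\mathcal S_\ell$. It therefore has no coupling to $Z_\ell^0$. Thus hidden vectors are coupled only within the band of their own leaf.

Two vectors attached to disjoint clusters are not coupled. For two ports this is the claim above. An internal vector attached to $t$ lies in $Z_t$, so it is not coupled to any vector supported outside the coordinates of $t$.

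Eliminate the hidden vectors of each leaf from last to first. The fill stays in the band, and these columns contain $O(mpb)$ entries in total. Then eliminate the attached vectors, children before parents. The remaining neighbors of a vector attached to $t$ are attached to $t$ or to its ancestors, so all fill again joins nested clusters.

The tree has at most $2p/b$ clusters and depth $O(\log p)$, and each cluster carries $O(b)$ vectors. There are thus $O(p)$ attached vectors, and each has a column with $O(b\log p)$ entries. The symbolic Cholesky factor, whose pattern contains the lower triangle of $G$ and $C$, therefore has
\begin{equation*}
O(mpb+pb\log p)=O\big(mwp\,(m+\log p)\big)
\end{equation*}
entries. This completes the proof of Theorem \ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{PRIMA} A. Odabasioglu, M. Celik, and L. T. Pileggi, ``PRIMA: Passive reduced-order interconnect macromodeling algorithm,'' \emph{IEEE Trans. CAD}, vol. 17, 1998.
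\bibitem{Grimme} E. J. Grimme, ``Krylov projection methods for model reduction,'' Ph.D. thesis, Univ. of Illinois, 1997.
\bibitem{PACT} K. J. Kerns and A. T. Yang, ``Stable and efficient reduction of large, multiport RC networks by pole analysis via congruence transformations,'' in \emph{Proc. DAC}, 1996.
\bibitem{SIP} Z. Ye, D. Vasilyev, Z. Zhu, and J. R. Phillips, ``Sparse implicit projection (SIP) for reduction of general many-terminal networks,'' in \emph{Proc. ICCAD}, 2008.
\bibitem{Turbo} D. Oyaro and P. Triverio, ``TurboMOR: An efficient model order reduction technique for RC networks with many ports,'' arXiv:1507.00219, 2015.
\bibitem{SMP} S. Yin, Y. Xu, L. Liu, F. Yang, X. Zeng, C. An, and Y. Su, ``SMP-RCR: A sparse multipoint moment matching method for RC reduction,'' arXiv:2510.16550, 2025.
\bibitem{Flex} Y. Xu, S. Yin, L. Liu, F. Yang, X. Zeng, C. An, and Y. Su, ``FlexRC: A flexible multi-point model order reduction method for many-port RC networks,'' arXiv:2607.05934, 2026.
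\bibitem{hie} D. Li and S. X.-D. Tan, ``Hierarchical Krylov subspace reduced order modeling of large RLC circuits,'' in \emph{Proc. ASP-DAC}, 2008.
\bibitem{SparseRC} R. Ionutiu, J. Rommes, and W. H. A. Schilders, ``SparseRC: Sparsity preserving model reduction for RC circuits with many terminals,'' \emph{IEEE Trans. CAD}, vol. 30, 2011.
\bibitem{ABCR} B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin, ``Wavelet-like bases for the fast solution of second-kind integral equations,'' \emph{SIAM J. Sci. Comput.}, vol. 14, 1993.
\bibitem{SO} D. A. Sushnikova and I. V. Oseledets, ``Simple non-extensive sparsification of the hierarchical matrices,'' arXiv:1705.04601, 2017.
\bibitem{OS} S. Oum and P. Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol. 96, 2006.
\bibitem{cat} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman, ``Computing with a full memory: Catalytic space,'' in \emph{Proc. STOC}, 2014.
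\bibitem{George} A. George, ``Nested dissection of a regular finite element mesh,'' \emph{SIAM J. Numer. Anal.}, vol. 10, 1973.
\bibitem{FM} M. Fiedler and T. L. Markham, ``Completing a matrix when certain entries of its inverse are specified,'' \emph{Linear Algebra Appl.}, vol. 74, 1986.
\bibitem{BL} S. N. Bhatt and F. T. Leighton, ``A framework for solving VLSI graph layout problems,'' \emph{J. Comput. System Sci.}, vol. 28, 1984.
\bibitem{MA} A. J. Mayo and A. C. Antoulas, ``A framework for the solution of the generalized realization problem,'' \emph{Linear Algebra Appl.}, vol. 425, 2007.
\end{thebibliography}

\end{document}
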